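# A SUPERPOLYNOMIAL LOWER BOUND FOR EXPLICIT ALGEBRAIC FORMULAS OF FEASIBLE DIRECTIONS AT DEGENERATE POINTS

Claude

*Autonomous unpublished manuscript*

**Abstract:** Generalized projection methods obtain multipliers, an optimality test and a feasible descent direction from explicit formulas, provided that the active gradients are linearly independent. We study such formulas under the Mangasarian–Fromovitz condition. A formula is an expression, without reuse of intermediate results, built from arithmetic operations, determinants, absolute values, maxima, case distinctions and rational powers. Its size is its length, with a charge for the exponents. Let $\kappa\le m\le n$, and suppose that the $m$ active gradients in $\mathbb R^n$ are only known to have rank at least $m-\kappa$. Each of the three objects then has a formula of size $n^{\kappa+O(1)}$. We prove that, for large $\kappa$, none has a formula of size less than $2^{c\kappa^{1/3}}$, where $c>0$ is absolute. The bound is unconditional, holds for linear problems, and allows radicals and absolute values to be nested to any depth.

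**Key words:** *constrained optimization; generalized projection; method of feasible directions; degeneracy; formula size*

**Mathematics Subject Classification:** *90C30, 90C60, 68Q17*

## 1 Introduction

We are concerned with the problem

$$\min\ f_0(x)\quad\text{s.t.}\quad f_j(x)\le 0,\quad j=1,\dots,m, \tag{1.1}$$

with continuously differentiable functions on $\mathbb R^n$. Fix a feasible point at which all constraints are active. Write $g_j=\nabla f_j(x)$ and $A=(g_1,\dots,g_m)$.

A method of feasible directions must recognize whether $x$ is a KKT point, and must find a feasible descent direction if it is not. A linear or quadratic subproblem does both. Rosen's gradient projection method [14] and its generalizations (Refs. [7], [9]) replace the subproblem by explicit formulas. At the point considered here, the formulas of Jian, Guo and Yang [7] are, up to a positive factor in $d$,

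$$\pi=-Qg_0,\qquad \rho=\frac{\|Pg_0\|^2+\sum_j\max\{-\pi_j,0\}}{1+|\sum_j\pi_j|},\qquad d=-Pg_0+Q^Tv. \tag{1.2}$$

Here $Q=(A^TA)^{-1}A^T$ and $P=I-AQ$, while $v_j=-1-\rho$ if $\pi_j<0$ and $v_j=-\rho$ otherwise. The function $\rho$ vanishes exactly at KKT points, where $\pi$ is the multiplier vector. Elsewhere $d$ is a feasible descent direction.

These formulas need linearly independent gradients, whereas the subproblems need only the Mangasarian–Fromovitz condition. It is natural to ask whether a better formula would remove this difference. Convergence without linear independence has been reported for QP-free iterations [13], but that is a statement about limits and gives no formula. A similar question arises in control. Mestres, Cortés and Sontag [10] point out the lack of tractable closed forms for many affine inequalities, and Ong et al. [12] construct explicit formulas from weighted centroids.

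The closest lower bound known to us is that of Mulmuley [11]. He proved that linear programming has no fast parallel algorithm in a model with arithmetic operations and comparisons. His method already applies to formulas of small depth without radicals, and purely arithmetic formulas can be brought to small depth [4]. It rests on counting pieces and degrees, which is not enough for the operations in (1.2) and for roots. Indeed, $s$ iterations of $u\mapsto|2u-1|$ give a formula of length $O(s)$ with $2^s$ pieces, and a sum of $s$ square roots can have algebraic degree $2^s$.

In this paper we show that no short algebraic formula removes the difference. The main features of the result are the following:

- it applies to the direction, to the multipliers, and even to the optimality test;
- polynomial size is possible when the rank deficiency $\kappa$ is bounded, while size $2^{c\kappa^{1/3}}$ is necessary when $\kappa$ is large;
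- formulas may be discontinuous, may have any depth, and may contain arbitrary real constants;
- no conjecture of complexity theory is used.

The proof evaluates a formula at data having many infinitesimal scales. To reach a deeper scale, a formula must reach a shallower one in two disjoint places, so its length doubles repeatedly. Radicals are controlled by a version of the Schwartz–Zippel lemma [15] whose bound does not depend on the degree of the field extension.

Several tools are borrowed. Chains of infinitesimals were used for decision tree lower bounds in [6]. Counting reducible members of a pencil is a classical subject, see [16]. Our test problems use folding, as in [2], and the simulation of a program by linear inequalities, as in [5].

## 2 Description of Explicit Formulas

Throughout, $0\le\kappa\le m\le n$ and $m\ge1$. The letter $C$ denotes absolute constants, not always the same. The data $g=(g_0,\dots,g_m)$ are subject to two assumptions.

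**Assumption A1** *There is a vector $d$ with $g_j^Td<0$ for $j=1,\dots,m$.*

**Assumption A2** *The rank of $(g_1,\dots,g_m)$ is at least $m-\kappa$.*

Linear independence is the case $\kappa=0$. For $\kappa=m$, only the Mangasarian–Fromovitz condition A1 remains.

A *formula* is a finite rooted tree whose leaves are variables or real constants. Every other node applies one of the following operations to the values of its children.

**(G1)** A real polynomial, in any number of arguments, which is affine in each argument separately.

**(G2)** A function of one argument of the form

$$\varphi(u)=\begin{cases}c_+u^a,&u>0,\\ c_0,&u=0,\\ c_-|u|^a,&u<0,\end{cases}\qquad a\in\mathbb Q,\quad c_+,c_0,c_-\in\mathbb R.$$

**(G3)** The maximum of two arguments, or the case distinction "$v$ if $u>0$, and $w$ otherwise".

Type (G1) includes sums, products and determinants. Type (G2) includes reciprocals (with $1/0=0$), absolute values, signs, powers and roots. Every formula is therefore defined everywhere.

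The *length* of a formula is its number of nodes, where a node (G2) whose exponent has denominator $q$ is counted $q$ times. Its *power* is the largest product of the numbers $\max\{1,|a|\}$ along a path from a leaf to the root. Its *size* is the length times the power. The size of a vector of formulas is the largest size of a component.

We consider three tasks, each to be solved for all data satisfying A1–A2.

**(T1)** Give a number $\rho$ which is zero if and only if $x$ is a KKT point.

**(T2)** Give a vector $d$ such that $g_0^Td<0$ and $A^Td\le0$ whenever $x$ is not a KKT point.

**(T3)** Give a vector $\pi$ such that $\pi\ge0$ and $g_0+A\pi=0$ whenever $x$ is a KKT point.

**Remark 1** (i) If all exponents lie in $[-1,1]$, size and length coincide.

(ii) The expressions (1.2) have a fixed number of layers. Written out with Cramer's rule, they have size polynomial in $n$.

(iii) Our test problems are linear and homogeneous, with $x=0$. Allowing a formula to use $x$, function values or higher derivatives therefore does not affect the lower bound.

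Call a formula *basic* if it has no node (G3).

**Lemma 2.1.** *A formula of length $s$ is equivalent to a basic formula of length at most $s^2$ and of the same power.*

*Proof.* The positive part $u_+$ and the indicator $\chi(u)$ of $u>0$ are of type (G2). We have $\max\{v,w\}=w+(v-w)_+$, and the case distinction equals $w+\chi(u)(v-w)$. There are symmetric expressions which repeat $v$ instead of $w$. Always repeat the shorter argument; at most three new nodes are needed. The bound follows by induction, since

$$s_1^2+2s_2^2+s_3^2+3\le(s_1+s_2+s_3+1)^2\qquad(s_1\ge s_2\ge1,\ s_3\ge0).\qquad\square$$

The upper bound is the classical enumeration of bases.

**Theorem 2.2.** *Each of (T1)–(T3) is solved by formulas of size at most $(n+2)^{\kappa+C}$.*

*Proof.* For nonempty $J\subseteq\{0,\dots,m\}$ with $|J|\ge m-\kappa$, let $A_J$ have the columns $g_j$, $j\in J$. Put $d_J=-A_J(A_J^TA_J)^{-1}(1,\dots,1)^T$, evaluated by Cramer's rule. Let $\chi_J$ be the indicator that $g_j^Td_J<0$ for all $j=0,\dots,m$.

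At a KKT point all $\chi_J$ vanish. Otherwise the polyhedron $\{d:g_j^Td\le-1,\ j=0,\dots,m\}$ is nonempty, by A1 and Farkas' lemma. A minimal face of it is given by $g_j^Td=-1$, $j\in J$, where $J$ indexes a basis of the span of $g_0,\dots,g_m$. For this $J$ we have $\chi_J=1$. Thus $\rho=\sum_J\chi_J$ and $d=\sum_J\chi_Jd_J$ solve (T1) and (T2).

At a KKT point, Carathéodory's theorem gives a multiplier vector supported on a basis of the span of $g_1,\dots,g_m$. For the sets $J$ not containing $0$, extend $-(A_J^TA_J)^{-1}A_J^Tg_0$ by zeros, and average those vectors which are valid multipliers. This solves (T3).

There are at most $(m+2)^{\kappa+1}$ sets $J$. Each contributes a formula of polynomial length and power $1$. □

## 3 Radical Expressions on Lines

An algebraic function $u$ has *degree at most $\Delta$* if it satisfies an equation

$$u^r+a_1u^{r-1}+\dots+a_r=0$$

with polynomial coefficients such that $\deg a_i\le i\Delta$. Equivalently, $u$ is integral over the polynomial ring, and $\nu(u)\ge-\Delta$ for every extension $\nu$ of the valuation $-\deg$. Hence these bounds behave like polynomial degrees under sums and products, and a $q$-th root divides the bound by $q$. In a field extension of degree $N$, the trace and norm of $u$ are polynomials of degrees at most $\Delta$ and $N\Delta$.

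Let $\mathcal L_B$ be the set of the $B^2$ lines

$$Y=bX+b',\qquad b,b'\in\{1,\dots,B\}.$$

Each line defines a valuation of $\mathbb C(X,Y)$. We say that $u$ *vanishes on the line* if some extension of this valuation is positive at $u$.

Let $\mathcal K$ be an extension of $\mathbb C(X,Y)$ of degree $N$. A line is *inert* in $\mathcal K$ if its valuation has a single extension, of residue degree $N$. It is *evenly split* if it has $p\ge2$ extensions, all unramified and of residue degree $N/p$.

The point of the next lemma is that its bound does not involve $N$. The facts on surfaces used in the proof can be found in [1], and the cone theorem in [8, Theorem 1.24].

**Lemma 3.1.** *Suppose that $\mathcal K$ has a basis $w_1,\dots,w_N$ of elements of degree at most $\Theta$, where $\Theta\ge1$ is an integer. Then at most $C\Theta^3B$ lines of $\mathcal L_B$ are evenly split.*

*Proof.* The discriminant $\delta=\det(\operatorname{Tr}(w_iw_j))$ is a nonzero polynomial of degree at most $2N\Theta$. Call a point $O\in\mathbb C^2$ *good* if $\delta$ has multiplicity at most $N/8$ at $O$. In steps (1)–(3) we bound the number of evenly split lines through a good point $O$.

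(1) *The surface.* The normalization of $\mathbb P^2$ in $\mathcal K$ is finite and flat over $\mathbb P^2$. The rank of the trace form on its fiber over $O$ is the number of points in that fiber. The corank is at most the multiplicity of the local discriminant, which divides $\delta$. So the fiber has at least $7N/8$ points. Their multiplicities add up to $N$, and hence the covering is a local isomorphism at no fewer than $3N/4$ of them.

Blow up $\mathbb P^2$ at $O$, normalize in $\mathcal K$, and let $Z$ be the minimal resolution of the resulting surface. Let $K$ be its canonical class. Every exceptional curve $\Gamma$ of the resolution satisfies $K\cdot\Gamma\ge0$ and $\Gamma^2<0$.

The lines through $O$ define a fibration $Z\to\mathbb P^1$ with general fiber $F$. If $H$ is the pullback of a general line, then

$$H^2=H\cdot F=N,\qquad F^2=0.$$

The points found above give at least $3N/4$ disjoint sections $E_i$, with $E_i^2=-1$ and $H\cdot E_i=0$. They meet no curve $\Gamma$. Since a section exists, the fibers are connected.

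(2) *The Euler number of $Z$.* Each of the smooth curves $H$ and $F$ covers a line with $N$ sheets. The total ramification is at most $\deg\delta$ over the affine part, and less than $N$ at infinity. Writing $e$ for the Euler number, the Riemann–Hurwitz and adjunction formulas give

$$K\cdot F=-e(F)\le2N\Theta,\qquad K\cdot H\le2N\Theta.$$

The class $H+F$ is the pullback of an ample class. It is therefore nef, and has degree at least $1$ on every irreducible curve other than the $\Gamma$. By the cone theorem, the $K$-negative extremal rays are spanned by curves of $K$-degree at least $-3$. Hence $K+3(H+F)$ is nef. Its square is nonnegative, so

$$-K^2\le24N\Theta+27N.$$

If $\omega$ is a holomorphic $2$-form on $Z$, then $\operatorname{Tr}(w_i\omega)$ is a $2$-form on $\mathbb P^2$ whose only pole is at infinity, of order at most $\Theta$. Such forms make up a space of dimension at most $\Theta^2/2$. The $N$ traces determine $\omega$, so $p_g(Z)\le N\Theta^2/2$. Noether's formula now yields

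$$e(Z)\le12(1+p_g(Z))-K^2\le69N\Theta^2.$$

By the Euler number formula for a fibration,

$$\sum_{\ell\ni O}\bigl(e(F_\ell)-e(F)\bigr)=e(Z)-2e(F)\le73N\Theta^2, \tag{3.1}$$

where $F_\ell$ is the fiber over the line $\ell$. Every term of the sum is nonnegative.

(3) *The contribution of an evenly split line.* For such a line, $F_\ell$ consists of curves $C_1,\dots,C_p$ of multiplicity one, with $H\cdot C_a=N/p$, and of exceptional curves $\Gamma$. Each section $E_i$ meets exactly one $C_a$, with intersection number $1$. Suppose that $n_a$ of them meet $C_a$. The Hodge index theorem, applied to $H$ and the sum of $C_a$ and these sections, gives $C_a^2+n_a\le N/p^2$. Thus

$$-\sum_aC_a^2\ge\frac{3N}4-\frac Np\ge\frac N4 .$$

Let $D=\sum D_i$ be the reduced fiber, and let $\mu$ be the sum of the Milnor numbers of its singular points. Then $e(F_\ell)=-D\cdot(D+K)+\mu$, so

$$e(F_\ell)-e(F)=K\cdot(F_\ell-D)-D^2+\mu .$$

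The first term is nonnegative, because $F_\ell-D$ is a sum of curves $\Gamma$. Zariski's lemma gives $D^2\le0$. A Milnor number is at least the corresponding delta invariant, so $\mu\ge\sum_{i<j}D_i\cdot D_j$. Consequently

$$e(F_\ell)-e(F)\ge-\tfrac12D^2+\sum_{i<j}D_i\cdot D_j=-\tfrac12\sum_iD_i^2\ge\frac N8 .$$

By (3.1), at most $584\Theta^2$ evenly split lines pass through $O$.

(4) *Counting the lines.* Since $\deg\delta\le2N\Theta$, there is an integer $0\le\alpha\le32\Theta$ such that $X-\alpha$ divides $\delta$ to order at most $N/16$. Remove this factor and restrict the quotient to $X=\alpha$. Every point of this vertical line which is not good is a zero of order greater than $N/16$. So there are at most $32\Theta$ such points, and each lies on at most $B$ lines of $\mathcal L_B$.

The lines of $\mathcal L_B$ meet $X=\alpha$ in at most $33\Theta B$ points. The number of evenly split lines is therefore at most $584\Theta^2\cdot33\Theta B+32\Theta B$. □

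**Theorem 3.2.** *Let $S\ge1$ be an integer. Let $\mathcal K_0=\mathbb C(X,Y)$ and $\mathcal K_i=\mathcal K_{i-1}(\zeta_i)$ for $i=1,\dots,r$, where $\zeta_i^{p_i}\in\mathcal K_{i-1}$, the $p_i$ are primes, and $\sum_i(p_i-1)\le2S$. Suppose that all $\zeta_i$, and a nonzero $U\in\mathcal K_r$, have degree at most $S$. Then $U$ vanishes on at most $CS^7B$ lines of $\mathcal L_B$.*

*Proof.* Each step of the tower has degree $1$ or $p_i$. Discard the steps of degree $1$. The monomials in $\zeta_1,\dots,\zeta_i$ with exponents below $p_1,\dots,p_i$ then form a basis of $\mathcal K_i$, and have degree at most $2S^2$.

Suppose that a nonzero $u\in\mathcal K_i$ of degree at most $\Delta$ vanishes on a line which is inert in $\mathcal K_i$. The norm of $u$ then vanishes on this line to order at least $[\mathcal K_i:\mathcal K_0]$. By the degree bound for the norm, there are at most $\Delta$ such lines. In particular, $U$ vanishes on at most $S$ lines which are inert in $\mathcal K_r$.

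Every remaining line is, for some $i$, inert in $\mathcal K_{i-1}$ but not in $\mathcal K_i$. The radicand $\zeta_i^{p_i}$ vanishes on at most $p_iS$ of these lines. On each of the others, its residue must be a nonzero $p_i$-th power, since otherwise the line would stay inert. By Hensel's lemma the line is evenly split in $\mathcal K_i$. Apply Lemma 3.1 with $\Theta=2S^2$, and sum over the at most $2S$ values of $i$. □

## 4 The Doubling Property

Let $R_0=\mathbb R$ and $t_0=1$. For $j=1,\dots,k$, let $R_j$ be the real closure of $R_{j-1}(t_j)$, where $t_j$ is positive and smaller than every positive element of $R_{j-1}$. Formulas can be evaluated in $R_k$. By the Tarski–Seidenberg principle [3], formulas solving one of (T1)–(T3) over $\mathbb R$ also solve it over $R_k$.

For an array $b=(b_{il})_{0\le l<i\le k}$ with entries in $\{1,\dots,B\}$, define $\xi^+\in R_k^k$ by

$$\xi_i^+=\sum_{l<i}b_{il}t_l+t_i,\qquad i=1,\dots,k. \tag{4.1}$$

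Define $\xi^-$ in the same way, with $-t_k$ in place of $t_k$.

An element of $R_k$ is called

- *$j$-negligible* if its absolute value is smaller than every positive element of $R_j$;
- a *$j$-unit* if its absolute value lies between two positive elements of $R_j$;
- *$j$-moderate* if it is zero or a $j$-unit, and *$j$-extreme* otherwise.

Products of $j$-moderate elements are $j$-moderate, and a $j$-moderate element is $(j+1)$-moderate. A node of a formula in $k$ variables is called moderate or extreme according to its value at $\xi^+$.

We use the fact that Nash germs at the origin over a real closed field are identified with algebraic power series [3, Section 8.1]. A germ over $R_j$ can be evaluated at any $j$-negligible point.

**Lemma 4.1.** *Let $0\le j<k$, and let $\bar\xi\in R_j^k$ be obtained from (4.1) by setting $t_{j+1}=\dots=t_k=0$. Suppose that all nodes of a basic formula, except possibly the root, are $j$-moderate. Then the value of each node at $\bar\xi+(0,z)$, where $z=(z_{j+1},\dots,z_k)$, is a Nash germ at $z=0$ over $R_j$. The germ of a $j$-moderate node is either zero or has a nonzero constant term.*

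*Proof.* Write $\xi^+=\bar\xi+(0,z^*)$. The coordinates of $z^*$ are $j$-negligible and algebraically independent over $R_j$. A nonzero germ cannot vanish at $z^*$, since the constant coefficient of its minimal equation would then vanish there. Hence a nonzero germ with zero constant term has a $j$-extreme value at $z^*$.

Now proceed upward from the leaves. An operation (G1) preserves Nash germs. An operation (G2) gives a Nash germ when its argument is the zero germ or has a nonzero constant term. □

To *cut* an edge of a basic formula means to delete the subformula below it and to modify the node above it as follows. A node (G1), equal to $\alpha u+\beta$ in the deleted argument $u$, is replaced by one of the polynomials $\alpha,\beta$ in its other arguments. A node (G2) is replaced by one of the constants $c_+,c_-$. We regard the cut as belonging to the modified node.

A *fragment* of a formula $\Phi$ is a subformula in which some edges have been cut. Cuts inside deleted parts are not counted. A subformula of a fragment is again a fragment. Two fragments are *disjoint* if they share no node. If $\Phi$ has size at most $S$, then so does each fragment, and at most $7S^3$ fragments have two cuts or fewer.

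**Lemma 4.2.** *Let $\Phi$ be basic, of size at most an integer $S$, and let $B>Ck^2S^{10}$ with $C$ sufficiently large. Then there is an array $b$ with the following property for all $0\le j\le k-2$. If a fragment has at most two cuts, and all its nodes other than the root are $j$-moderate, then its root is $(j+2)$-moderate.*

*Proof.* Choose the entries of $b$ independently and uniformly. Fix $j$ and a fragment. Condition on the entries $b_{il}$ with $l\le j$, and on $b_{j+2,j+1}$. This fixes $\bar\xi$. We may suppose that the hypothesis on the fragment holds for some choice of the other entries. Lemma 4.1 then supplies germs for all its nodes, and these do not depend on that choice. Let $\gamma$ be the germ of the root. If $\gamma=0$ there is nothing to prove, so let $\gamma\neq0$.

(1) *Reduction to a plane.* Take $z_{j+2}-b_{j+2,j+1}z_{j+1}$ as the new coordinate $z_{j+2}$. Then $z^*_{j+1}=t_{j+1}$ and $z^*_{j+2}=t_{j+2}$. Up to $(j+2)$-negligible errors, $z^*$ satisfies

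$$z_i=b_{i,j+1}z_{j+1}+b_{i,j+2}z_{j+2},\qquad i=j+3,\dots,k. \tag{4.2}$$

Suppose that $\gamma$ remains nonzero after the substitutions (4.2). The resulting germ takes a nonzero value in $R_{j+2}$ at $(t_{j+1},t_{j+2})$. Since $\gamma$ is Lipschitz near $0$, the value $\gamma(z^*)$ differs from it by a $(j+2)$-negligible amount. The root is then $(j+2)$-moderate.

(2) *The form of $\gamma$.* Every node has a germ $U/V$, where $U,V$ are algebraic power series of degree at most $S$ and $V(0)\ne0$. To see this, start with degree at most $1$ at the leaves. At a node (G1), clearing denominators adds the degree bounds of the arguments. At a node (G2) with nonzero argument and exponent $a$ of denominator $q$, adjoin the $q$-th roots of $U/U(0)$ and $V/V(0)$. The degree bound is then multiplied by $|a|$. Thus all degrees are at most the number of leaves times the power.

Adjoin these roots one prime index $p_i$ at a time. They all have degree at most $S$. Moreover $\sum(p_i-1)\le2S$, because a node with denominator $q$ is counted $q$ times.

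(3) *One substitution.* Suppose that $k\ge j+3$, and that the substitution (4.2) for $i=k$ annihilates $\gamma=U/V$. The order of vanishing along this hyperplane is then a valuation which is positive at $U$.

Let $\Bbbk$ be the algebraic closure of $R_j(z_{j+2},\dots,z_{k-1})$, and put $X=z_{j+1}/z_{j+2}$ and $Y=z_k/z_{j+2}$. Extend the valuation to an algebraic closure of the field generated in step (2). It is trivial on $\Bbbk(X)$, and on $\Bbbk(X,Y)$ it is the valuation of the line $Y=b_{k,j+1}X+b_{k,j+2}$.

The field $\Bbbk$ is algebraically closed, has characteristic zero, and has the cardinality of the continuum. It is therefore isomorphic to $\mathbb C$. By Theorem 3.2, the substitution annihilates $\gamma$ with probability at most $CS^7/B$.

A substitution changes no constant term, so step (2) applies again afterwards. We can thus perform the substitutions (4.2) one at a time. Summing over the substitutions, the fragments and the values of $j$, the probability of failure is at most $Ck^2S^{10}/B<1$. □

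The next lemma is the central step.

**Lemma 4.3.** *Let $b$ be as in Lemma 4.2, and let $0\le j\le k-2$. Suppose that a fragment $\Psi$ with $r\le2$ cuts has a $(j+2)$-extreme node. Then there are two disjoint fragments, made of nodes of $\Psi$ and having at most $r+1$ cuts in total, each of which has a $j$-extreme node.*

*Proof.* Consider the $j$-extreme nodes of $\Psi$ which have no $j$-extreme node below them. There is at least one. If there are two, their subformulas are the required fragments.

Suppose that there is only one, $\nu_0$, and let $\nu_0,\nu_1,\dots$ be the path from it to the root. All nodes off this path are $j$-moderate. An *upper fragment* is obtained from the subformula of $\Psi$ at some $\nu_i$ by cutting one edge of the path below $\nu_i$. It is disjoint from the subformula at $\nu_0$, and the two together have at most $r+1$ cuts. It suffices to find an upper fragment with a $j$-extreme value.

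Assume that every upper fragment has a $j$-moderate value. We show by induction that the value $w_i$ of $\nu_i$ falls under one of two cases.

*Case A.* $w_i$ is $j$-extreme and $(j+2)$-moderate.

*Case B.* $w_i=y_i+e_i$, where $y_i$ is the value of an upper fragment with root $\nu_i$, and $e_i$ is $j$-negligible and $(j+2)$-moderate.

By Lemma 4.2, $w_0$ falls under Case A. If $y_i=0$ and $e_i\ne0$ in Case B, then Case A holds as well. So in Case B we may suppose that $y_i$ is a $j$-unit or $e_i=0$.

(1) Let $\nu_{i+1}$ be of type (G1). Then $w_{i+1}=\alpha w_i+\beta$. Both $\alpha$ and $\beta$ are values of upper fragments, so they are $j$-moderate.

- In Case B, keep the same cut. Case B holds with $y_{i+1}=\alpha y_i+\beta$ and $e_{i+1}=\alpha e_i$.
- In Case A, if $w_i$ is $j$-negligible or $\alpha=0$, Case B holds with $y_{i+1}=\beta$ and $e_{i+1}=\alpha w_i$.
- In Case A, if $1/w_i$ is $j$-negligible and $\alpha\ne0$, then $w_{i+1}/w_i=\alpha+\beta/w_i$ is a $j$-unit. Case A persists.

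(2) Let $\nu_{i+1}$ be of type (G2).

- In Case A we have $w_{i+1}=c_\pm|w_i|^a$. If $ac_\pm\ne0$, Case A persists. Otherwise $w_{i+1}=c_\pm$ is the value of an upper fragment, and Case B holds with $e_{i+1}=0$.
- In Case B, keep the same cut, so that $y_{i+1}=\varphi(y_i)$. If $e_i=0$, then $e_{i+1}=0$. Otherwise $w_i$ has the sign of the $j$-unit $y_i$, and
$$e_{i+1}=\varphi(y_i)\bigl((1+e_i/y_i)^a-1\bigr).$$
This is zero or a $j$-unit times $e_i$. Case B persists.

In both cases $w_i$ is $(j+2)$-moderate. Hence every node of $\Psi$ is $(j+2)$-moderate, contrary to the hypothesis. □

**Theorem 4.4.** *Let $h$ be a sufficiently large integer, $k=4h+1$ and $B=2^{3k}$. Let $\Phi$ be a basic formula such that, for every array $b$, exactly one of $\Phi(\xi^+)$ and $\Phi(\xi^-)$ is zero. Then $\Phi$ has size at least $2^h$.*

*Proof.* Suppose that the size is less than $S=2^h$. Since $B=2^{12h+3}$, Lemma 4.2 applies. Fix the array $b$ that it provides.

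The formula $\Phi$ has a $4h$-extreme node. Otherwise Lemma 4.1, with $j=k-1$, shows that its germ is zero or has a nonzero constant term. The two values $\Phi(\xi^\pm)$ would then be both zero or both nonzero.

Now take a fragment with at most one cut and with a $(j+4)$-extreme node, where $0\le j\le 4h-4$. Apply Lemma 4.3 to it, and then to each of the two resulting fragments. We obtain four disjoint fragments with $j$-extreme nodes and at most four cuts in total. At least two of them have at most one cut.

Starting with $\Phi$ and repeating this $h$ times, we obtain $2^h$ disjoint fragments. So $\Phi$ has at least $2^h$ nodes, a contradiction. □

## 5 The Lower Bound at Degenerate Points

It remains to construct problems for which the KKT property distinguishes $\xi^+$ from $\xi^-$. Keep $h,k,B$ as in Theorem 4.4.

Let $y=\beta t+\varepsilon$, where $\beta\in\{1,\dots,B\}$ and $|\varepsilon|<t/2$. To *fold $y$ by $t$* means to apply $y\mapsto|y-\lambda t|$ successively for

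$$\lambda=\frac{B+1}2,\ \frac B4,\ \frac B8,\ \dots,\ 1,\ \frac12 .$$

After each step except the last, the coefficient of $t$ is half of a positive odd integer. It is less than $B/2$ after the first step, less than $B/4$ after the second, and so on. Before the last step it equals $1/2$. The argument of the last absolute value is therefore $\pm\varepsilon$, with a sign depending only on $\beta$, and the result is $|\varepsilon|$.

Let $\xi=\xi^\pm$. Fold all its coordinates by $t_0=1$; the first one becomes $t_1$. Fold the other coordinates by the first; the second one becomes $t_2$. Continue in this way through the last coordinate. This is a program

$$u_l^*=|p_l^*|,\qquad p_l^*=r_l(\xi)+\sum_{i<l}q_{li}u_i^*,\qquad l=1,\dots,M, \tag{5.1}$$

with $M=(3k+1)k(k+1)/2$. Each $r_l$ is an affine function of at most one coordinate, and $\sum_i|q_{li}|\le B$. The program does not depend on $b$. Its last argument $p_M^*$ has absolute value $t_k$, and has opposite signs at $\xi^+$ and $\xi^-$.

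For $x=(\tau,u,v)$, of dimension $2M+1$, define

$$p_l=r_l(\xi)\tau+\sum_{i<l}q_{li}u_i,\qquad \sigma_l=\omega_l\tau+\sum_{i>l}q_{il}v_i,\qquad \omega_l=(8B)^{M-l}.$$

With $\theta=B^{-M}/8$, consider the homogeneous linear problem

$$\begin{array}{ll}\min&-p_M\\ \text{s.t.}&-u_l\le p_l\le u_l,\quad -\sigma_l\le v_l\le\sigma_l,\quad l=1,\dots,M,\\[2pt] &\sum_l\omega_lu_l-\sum_lr_l(\xi)v_l\le\theta u_M .\end{array} \tag{5.2}$$

It has $4M+1$ constraints, all active at $x=0$.

**Lemma 5.1.** *For $\xi=\xi^\pm$, the problem (5.2) satisfies A1 at $x=0$. The origin is a KKT point if and only if $p_M^*<0$.*

*Proof.* A feasible point has $\tau=\sigma_M\ge0$. If $\tau=0$, backward induction gives $v=0$, and the last constraint then gives $u=0$. So every nonzero feasible point can be scaled to $\tau=1$. We take $\tau=1$ from now on.

If $|v_i|\le\sigma_i\le2\omega_i$ for all $i>l$, then

$$|\sigma_l-\omega_l|\le2B\sum_{i>l}\omega_i\le\omega_l/2.$$

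By backward induction, the constraints on $v$ imply $1/2\le\sigma_l\le2\omega_l$ for all $l$. Also, since the mixed terms cancel,

$$\sum_l\omega_lu_l-\sum_lr_l(\xi)v_l=\sum_l(\sigma_lu_l-v_lp_l). \tag{5.3}$$

(1) *Assumption A1.* Take $u=u^*$, and define $v_l=\sigma_l\operatorname{sign}p_l^*$ for $l=M,\dots,1$. The first $4M$ constraints hold. The last one holds strictly, because (5.3) is zero and $u_M^*=t_k>0$.

The first $4M$ constraints also have a strict solution: take $v=0$, and choose $u_1,\dots,u_M$ successively large enough. A small move from the first point toward the second makes all constraints strict.

(2) *The sign of $p_M$.* At any feasible point, (5.3) gives

$$\tfrac12\sum_l(u_l-|p_l|)\le\theta u_M .$$

Hence $0\le u_l-|p_l|\le2\theta u_M$ for every $l$. Put $\eta_0=0$ and $\eta_l=\max_{i\le l}|u_i-u_i^*|$. Then

$$|p_l-p_l^*|\le B\eta_{l-1},\qquad \eta_l\le B\eta_{l-1}+2\theta u_M .$$

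It follows that $|u_M-t_k|$ and $|p_M-p_M^*|$ are both at most $2\theta B^Mu_M=u_M/4$. Thus $u_M\le4t_k/3$ and $|p_M-p_M^*|\le t_k/3$.

So $p_M$ has the sign of $p_M^*$ at every nonzero feasible point. Such points exist by step (1). Therefore the origin is optimal exactly when $p_M^*<0$. For a linear problem, optimality is equivalent to the KKT conditions. □

We can now prove the main result.

**Theorem 5.2.** *There are absolute constants $c>0$ and $\kappa_0$ with the following property. If $\kappa_0\le\kappa\le m\le n$, then formulas which solve any one of (T1), (T2), (T3) for all data satisfying A1–A2 have size at least $2^{c\kappa^{1/3}}$.*

*Proof.* Take the largest $h$ for which $4M+1\le\kappa$. Since $M=O(h^3)$, this $h$ is at least a constant multiple of $\kappa^{1/3}$.

Regard (5.2) as a problem in $n$ variables. Add $m-(4M+1)$ constraints $x_i\le0$ on distinct unused variables; there are enough of them because $m\le n$. The enlarged problem satisfies A1 and A2. The origin is a KKT point of it exactly when it is a KKT point of (5.2). Each entry of the data is an affine function of at most one coordinate of $\xi$.

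Substitute these data into formulas of size $S$ solving one of the tasks, and define a formula $\Phi$ in $\xi$ as follows.

- For (T1), let $\Phi=\rho$.
- For (T2), let $\Phi$ be the indicator that the first $2M+1$ components of $d$ form a feasible descent direction of (5.2).
- For (T3), let $\Phi$ be the indicator that the first $4M+1$ components of $\pi$ form a KKT multiplier vector of (5.2).

In each case $\Phi$ has length at most $CM^2S$ and power at most $S$. By Lemma 5.1, the origin is a KKT point for exactly one of $\xi^+$ and $\xi^-$. Hence exactly one of the values $\Phi(\xi^\pm)$ is zero, for every $b$. Lemma 2.1 and Theorem 4.4 give

$$CM^4S^3\ge2^h.$$

Since $M=O(h^3)$, the theorem follows. □

**Corollary 5.3.** (i) *Let $m=n\ge\kappa_0$. Formulas which give the projection of $-g_0$ onto the cone $\{d:A^Td\le0\}$, for all data satisfying A1, have size at least $2^{cn^{1/3}}$. The same holds for an optimal solution of the linear program $\min\{g_0^Td:A^Td\le0,\ \|d\|_\infty\le1\}$.*

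(ii) *Let $\kappa_0\le\kappa\le m\le n$. Suppose that a procedure starts with the data $g$, and in each round computes any finite number of new quantities from earlier ones by fixed formulas of size at most $s\ge2$. If it solves one of (T1)–(T3) under A1–A2 in $T$ rounds, then*

$$T\ge\frac{c\,\kappa^{1/3}}{2\log_2s}.$$

*Proof.* Both vectors in (i) solve (T2) with $\kappa=n$. In (ii), substituting the rounds into one another gives formulas whose length and power are each at most $s^T$. □

**Remark 2** (i) By Theorems 2.2 and 5.2, polynomial size is possible for bounded $\kappa$, and impossible when $\kappa/\log^3n\to\infty$. The exact order of growth between the two bounds is not determined here.

(ii) The results concern formula size and the number of rounds, and give no superpolynomial bound on running time. The program (5.1), which reuses its intermediate results, decides the test problems in $O(\kappa)$ operations. Formulas containing exponentials, logarithms or irrational powers are not covered.
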